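# Lower Bounds on the Sobolev Order for Second-Order Sufficiency in Elliptic Coefficient Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aßmann and Rösch proved a second-order sufficiency theorem for the $H^s$-regularized identification of a diffusion coefficient, under a size condition on $s$. We construct stationary points whose second derivative is coercive but which are not even $L^\infty$-local minimizers. For data in $L^m$, $m\ge2$, on an $N$-dimensional bounded Lipschitz domain, such points exist whenever $0<s<N/m-1$. For continuous data and $N\ge2$ they exist whenever $0<s\le 1-15\sqrt{a_{\min}/a_{\max}}$, provided the penalty is centred at a suitable reference coefficient or its norm is slightly perturbed. Together with a matching positive result, this shows that the theorem holds for all coefficient bounds and all equivalent Hilbert norms if and only if $s\ge\max\{1,N/m-1\}$. For $m\le N/2$, the threshold $N/m-1$ is exact already for the standard norm and any fixed bounds.

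**Keywords.** Parameter identification, control in the coefficients, fractional Sobolev spaces, sufficient optimality conditions, counterexamples

**Mathematics Subject Classification (2020).** 49K20, 35R30, 35B65

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. Our subject is the problem

$$\left.\begin{aligned}
&\text{minimize}&& f(a):=\tfrac12\|S(a)-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|a-a_0\|_{H^s}^2\\
&\text{over}&& A_{ad}:=\{a\in H^s(\Omega):\ a_{\min}\le a\le a_{\max}\},\\
&\text{where}&& y=S(a)\in H_0^1(\Omega)\ \text{ solves }\ -\nabla\cdot(a\nabla y)=g.
\end{aligned}\right\}\tag{1}$$

Here $s,\alpha>0$, $0<a_{\min}<a_{\max}$, $a_0\in H^s(\Omega)$, and $g,y_d\in L^m(\Omega)$ with $2\le m\le\infty$. We put $\kappa=a_{\min}/a_{\max}$. The norm $\|\cdot\|_{H^s}$ is a Hilbert norm equivalent to the Sobolev–Slobodeckij norm, which we call the *standard norm*.

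We say that *second-order sufficiency holds* if every $\bar a\in A_{ad}$ satisfying, for some $\delta>0$,

$$f'(\bar a)(a-\bar a)\ge0\quad\forall a\in A_{ad},\tag{2}$$

$$f''(\bar a)(a-\bar a)^2\ge\delta\|a-\bar a\|_{H^s}^2\quad\forall a\in A_{ad},\tag{3}$$

also satisfies $f(a)\ge f(\bar a)+c\|a-\bar a\|^2_{H^s}$, with some $c>0$, for all admissible $a$ in an $L^\infty$-neighbourhood of $\bar a$.

Aßmann and Rösch [2] proved this for $s\ge N/\bar q$, where $\bar q>2$ is the exponent in Gröger's $W^{1,q}$-estimate [10]. They need data in $W^{-1,\bar q}(\Omega)$ and take bounded data for simplicity. They set $a_0=0$, but their argument depends neither on $a_0$ nor on the choice of the norm. As $\kappa\to0$, their condition approaches $s\ge N/2$.

The condition enters [2] through a remainder estimate, so one may ask whether the theorem itself needs it. Call $\bar a\in A_{ad}$ a *false minimizer* if it satisfies (2) and

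$$f''(\bar a)k^2\ge\tfrac\alpha2\|k\|_{H^s}^2\quad\forall k\in H^s(\Omega)\cap L^\infty(\Omega),$$

and yet there are $h_n\in C_c^\infty(\Omega)$ with

$$\bar a+h_n\in A_{ad},\qquad\|h_n\|_{L^\infty}+\|h_n\|_{H^s}\to0,\qquad f(\bar a+h_n)<f(\bar a).$$

We prove three results.

- Second-order sufficiency holds if $s\ge N/m-1$ and $s>1-\gamma_*$, where $\gamma_*>0$ is a De Giorgi–Nash exponent for $\Omega$ and $\kappa$ (Theorem 2.2).
- If $s<N/m-1$, false minimizers exist for arbitrary bounds, with the standard norm and $a_0=0$ (Theorem 3.4).
- If $s\le1-15\sqrt\kappa$, false minimizers exist for continuous data. This holds for the standard norm and a suitable $a_0$, and also for $a_0=0$ and norms arbitrarily close to the standard one (Theorem 3.5).

Thus the best size condition that is independent of the bounds and of the choice of norm is $s\ge\max\{1,N/m-1\}$. We do not decide whether false minimizers exist when bounded data, the standard norm and $a_0=0$ are all imposed at once.

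Both examples rest on one mechanism. The state and the adjoint state are supported at two different sites. Perturbations of the coefficient at these sites generate fields of different symmetry, so their quadratic interaction nearly vanishes. A perturbation at a third site couples the two fields and produces a dominant cubic term.

We briefly discuss related work. Second-order conditions involving two norms are surveyed in [5]. In the familiar examples of that theory, optimality fails in the weaker norm and survives in $L^\infty$; here it fails in both. An equivalent multilevel norm for $H^s$-penalties is used in [3]. Alalabi, Bociu and Manns [1] recently proved second-order differentiability with respect to $L^p$-perturbations of the coefficient, with exponents again governed by Gröger's estimate. We know of no earlier counterexample to second-order sufficiency for (1).

Several of our tools are classical. The operator $\Gamma_a$ below and its expansion come from the theory of composites [12]. The four-sector coefficient and the use of Wirtinger's inequality on circles are due to Piccinini and Spagnolo [13]. We also use the Fefferman–Phong inequality [7, 14] and the boundary Harnack principle [4, 6].

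Section 2 fixes notation and proves the positive result. Section 3 contains the counterexamples.

## 2. Sufficiency of the second-order condition

After rescaling $a$, $a_0$, $g$ and $\alpha$, we may assume $a_{\min}=1$ and $a_{\max}=1/\kappa$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2$, and $c,C$ for generic positive constants. On $\mathbb R^N$ let $[k]_s=\|\,|\xi|^s\hat k\|$. Every $k\in H^s(\Omega)$ has an extension with $[k]_\sigma\le C\|k\|_{H^s}$ for $0\le\sigma\le s$. Conversely, for fixed $\psi\in C_c^\infty(\mathbb R^N)$,

$$\|\psi k\|_{H^s(\mathbb R^N)}\le C[k]_s\qquad\text{if }s<N/2.\tag{4}$$

For an open set $U$, let $\mathcal G(U)$ be the $L^2$-closure of $\{\nabla v:v\in C_c^\infty(U)\}$. For a bounded coefficient $a\ge1$ and $F\in L^2(U)^N$, define $\Gamma_a^UF\in\mathcal G(U)$ by

$$\langle a\Gamma_a^UF,G\rangle=\langle F,G\rangle\qquad\forall G\in\mathcal G(U).$$

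The operator $\Gamma_a^U$ is self-adjoint and has norm at most one. If also $a+h\ge1$, then

$$\Gamma^U_{a+h}-\Gamma^U_a=-\Gamma^U_{a+h}\,h\,\Gamma^U_a.\tag{5}$$

Fix $\bar a\in A_{ad}$. Let $\bar y=S(\bar a)$, and let $\bar p\in H_0^1(\Omega)$ solve $-\nabla\cdot(\bar a\nabla\bar p)=\bar y-y_d$. The solution operator is bounded on $L^2$ and on $L^\infty$, hence on $L^m$. In particular $\bar y-y_d\in L^m$. Put

$$\bar Q_a(h)=\langle h\nabla\bar p,\Gamma_a^\Omega(h\nabla\bar y)\rangle .$$

The function $z=S(\bar a+h)-\bar y$ satisfies $\nabla z=-\Gamma^\Omega_{\bar a+h}(h\nabla\bar y)$. Testing its equation with $\bar p$ gives

$$\langle\bar y-y_d,z\rangle=\langle\bar a\nabla\bar p,\nabla z\rangle=-\langle h\nabla\bar y,\nabla\bar p\rangle+\bar Q_{\bar a+h}(h).$$

With $z_0\in H_0^1(\Omega)$ defined by $\nabla z_0=-\Gamma_{\bar a}^\Omega(h\nabla\bar y)$, we obtain the exact formulas

$$\begin{aligned}
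f(\bar a+h)-f(\bar a)&=f'(\bar a)h+\tfrac\alpha2\|h\|_{H^s}^2+\tfrac12\|z\|^2+\bar Q_{\bar a+h}(h),\\
f'(\bar a)h&=\alpha(\bar a-a_0,h)_{H^s}-\langle h\nabla\bar y,\nabla\bar p\rangle,\\
f''(\bar a)h^2&=\alpha\|h\|^2_{H^s}+\|z_0\|^2+2\bar Q_{\bar a}(h).
\end{aligned}\tag{6}$$

We extend functions in $H_0^1(\Omega)$ by zero. The interior and boundary De Giorgi–Nash estimates [9, Chapter 8] and Caccioppoli's inequality provide $\gamma_*\in(0,1)$, $R_0>0$ and $C$, depending only on $\Omega$ and $\kappa$, with the following property. If $1\le a\le a_{\max}$ and $v\in H_0^1(\Omega)$ solves $\nabla\cdot(a\nabla v)=0$ in $\Omega\cap B_R(x)$, then

$$\|\nabla v\|_{L^2(B_t(x))}\le C(t/R)^{N/2-1+\gamma_*}\|\nabla v\|_{L^2(B_R(x))},\qquad0<t\le R\le R_0.\tag{7}$$

**Lemma 2.1.** *Let $s>1-\gamma_*$ and $s\ge N/m-1$. If $u\in H_0^1(\Omega)$ solves $-\nabla\cdot(\bar a\nabla u)=G\in L^m(\Omega)$, then*

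$$\|k\nabla u\|\le C\|G\|_{L^m}\|k\|_{H^s}\qquad\forall k\in H^s(\Omega).$$

*Proof.* Assume $\|G\|_{L^m}=1$. Choose $\sigma\le s$ with $1-\gamma_*<\sigma<N/2$ and $\sigma\ge N/m-1$. The solution $w\in H_0^1(\Omega\cap B_R)$ with right-hand side $G$ satisfies

$$\|\nabla w\|\le CR\|G\|_{L^2(\Omega\cap B_R)}\le CR^{N/2-\sigma}.$$

Applying (7) to $u-w$ gives

$$\|\nabla u\|_{L^2(B_t)}\le C(t/R)^{N/2-1+\gamma_*}\|\nabla u\|_{L^2(B_R)}+CR^{N/2-\sigma}.$$

By Campanato's iteration lemma [8, Chapter III, Lemma 2.1], $\|\nabla u\|_{L^2(B_t)}\le Ct^{N/2-\sigma}$ on all small balls.

For some $q\in(2,N/\sigma]$, Meyers' estimate [11] holds on small balls up to the boundary:

$$t^{-N/q}\|\nabla u\|_{L^q(B_t)}\le Ct^{-N/2}\big(\|\nabla u\|_{L^2(B_{3t})}+t\|G\|_{L^2(\Omega\cap B_{3t})}\big).$$

To obtain it, apply Gröger's estimate to a cutoff of $u-u_0$ supported in $B_{2t}$ and use the Sobolev–Poincaré inequality. Here $u_0$ is the mean of $u$ over $B_{2t}$ if $B_{2t}\subset\Omega$, and zero otherwise.

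As $\nabla u$ has bounded support, it follows that

$$M:=\sup_{x\in\mathbb R^N,\ t>0}t^{\sigma-N/q}\|\nabla u\|_{L^q(B_t(x))}\le C.$$

The Fefferman–Phong inequality, in the fractional form of [14, Theorem 1], states that $\|k\nabla u\|\le CM[k]_\sigma$ for $2<q\le N/\sigma$. This proves the lemma. □

**Theorem 2.2.** *Second-order sufficiency holds for* (1) *if $s>1-\gamma_*$ and $s\ge N/m-1$.*

*Proof.* Let $\bar a+h\in A_{ad}$. By (5), (6), Friedrichs' inequality and Lemma 2.1,

$$\begin{aligned}\big|f(\bar a+h)-f(\bar a)-f'(\bar a)h-\tfrac12f''(\bar a)h^2\big|&\le C\|h\|_{L^\infty}\big(\|h\nabla\bar y\|^2+\|h\nabla\bar p\|^2\big)\\&\le C\|h\|_{L^\infty}\|h\|^2_{H^s}.\end{aligned}$$

For small $\|h\|_{L^\infty}$, conditions (2) and (3) now give quadratic growth with constant $\delta/4$. □

**Remark 2.3.** For $N=2$ one may take $\gamma_*=\sqrt\kappa/2$, by the argument of [13]. A sufficiently small circle $\partial B_t$ either bounds a disc in $\Omega$ or contains an arc outside $\Omega$. Let $v_0$ be the mean of $v$ on the circle in the first case, and zero in the second. In both cases $\int_{\partial B_t}(v-v_0)^2\le4t^2\int_{\partial B_t}|\partial_\tau v|^2$. Hence $E(t)=\int_{B_t}a|\nabla v|^2$ satisfies, for almost every $t$,

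$$E(t)=\int_{\partial B_t}a(v-v_0)\partial_nv\le t\kappa^{-1/2}E'(t).$$

Integration gives (7).

## 3. Failure of the second-order condition

In the constructions below we always have $s<N/2$. We abbreviate $\Gamma_a=\Gamma_a^{\mathbb R^N}$.

### 3.1. Reduction to a single cell

For $y,p\in C_c^\infty(\mathbb R^N)$ write $Q_a(k)=\langle k\nabla p,\Gamma_a(k\nabla y)\rangle$.

**Definition 3.1.** Let $0<\eta<1$. An *$\eta$-cell* of radius $d$ is a quadruple $(a,y,p,h)$ with $a-1,y,p,h\in C_c^\infty(B_d(0))$ and the following properties. The supports of $y$ and $p$ are disjoint, $h\ne0$, $1\le a\le a+h\le a_{\max}$, and:

- **(C1)** The numbers $d$, $\|h\|_{L^\infty}$, $[h]_s$, $[a-1]_s$, $\|\nabla\cdot(a\nabla y)\|_{L^m}$ and $\|\nabla\cdot(a\nabla p)\|_{L^m}$ are at most $\eta$.
- **(C2)** $d\,(\|k\nabla y\|^2+\|k\nabla p\|^2)\le\eta[k]_s^2$ for all $k\in H^s(\mathbb R^N)$.
- **(C3)** $|Q_a(k)|\le\eta[k]_s^2$ for all $k\in H^s(\mathbb R^N)$.
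- **(C4)** $Q_{a+h}(h)\le-\eta^{-1}[h]_s^2$.

We will build cells at unit scale and then shrink them. *Rescaling by $\lambda$* means replacing $(a,y,p,h)$ by

$$\big(a(\cdot/\lambda),\ \lambda^{1-s}y(\cdot/\lambda),\ \lambda^{1-s}p(\cdot/\lambda),\ h(\cdot/\lambda)\big).$$

This preserves the best constants in (C3) and (C4), and multiplies $d$ and the best constant in (C2) by $\lambda$. In (C1), the seminorms are multiplied by $\lambda^{N/2-s}$ and the $L^m$-norms by $\lambda^{N/m-1-s}$.

The next lemma shows that small cells hardly interact.

**Lemma 3.2.** *Let $U=\Omega$ or $U=\mathbb R^N$. Let $U_n=B_{\sqrt{d_n}}(x_n)\subset U$ be disjoint, where $d_n<1$, and let $V_n=B_{d_n}(x_n)$. Suppose $1\le a\le a_{\max}$ and $a=1$ on each $U_n\setminus V_n$. For $F=\sum F_n\in L^2$ with $F_n$ supported in $V_n$, put $|F|_*^2=\sum d_n\|F_n\|^2$. Then any two such fields satisfy*

$$\Big|\langle F',\Gamma_a^UF\rangle-\sum_n\langle F_n',\Gamma_a^{U_n}F_n\rangle\Big|\le C|F|_*|F'|_*.$$

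*If $U=\Omega$ and $\Gamma_a^\Omega F=\nabla u$ with $u\in H_0^1(\Omega)$, then also $\|u\|\le C|F|_*$.*

*Proof.* Write $\Gamma_a^{U_n}F_n=\nabla u_n$ with $u_n\in H_0^1(U_n)$, and put $\nabla w=\Gamma_a^UF-\sum\nabla u_n$. Then $\nabla\cdot(a\nabla w)=0$ in every $U_n$.

Let $w_n$ be the harmonic function in $U_n$ with the boundary values of $w$. Subharmonicity of $|\nabla w_n|^2$ and Dirichlet's principle give $\|\nabla w_n\|_{L^2(V_n)}\le d_n^{N/4}\|\nabla w\|_{L^2(U_n)}$. Moreover,

$$\int_{U_n}a|\nabla(w-w_n)|^2=\int_{V_n}(1-a)\nabla w_n\cdot\nabla(w-w_n).$$

Hence $\|\nabla w\|_{L^2(V_n)}\le Cd_n^{1/2}\|\nabla w\|_{L^2(U_n)}$, and so $|\langle F',\nabla w\rangle|\le C|F'|_*\|\nabla w\|$.

Since $\int a|\nabla w|^2=\langle F,\nabla w\rangle$, the choice $F'=F$ gives $\|\nabla w\|\le C|F|_*$. The first claim follows. For the second, apply Friedrichs' inequality to $w$ in $\Omega$ and to $u_n$ in $U_n$. □

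**Lemma 3.3.** *Suppose that $\eta$-cells exist for every $\eta\in(0,1)$, and let $\varepsilon\in(0,1)$. Then there are $g,y_d\in L^m(\Omega)$, $\bar a\in A_{ad}$, a set $\Omega_0\subset\Omega$, and translates $h_n$ of the last components of $\eta_n$-cells with $\eta_n\to0$, such that:*

*(i) $\bar a=1$ and $h_n=0$ on $\Omega_0$, $\ \bar a+h_n\in A_{ad}$, and $|\Omega\setminus\Omega_0|+\|\bar a-1\|_{H^s}\le C\varepsilon$.*

*(ii) For every $a_0$ and every Hilbert norm within a factor $2$ of the standard one,*

$$f'(\bar a)k=\alpha(\bar a-a_0,k)_{H^s},\qquad f''(\bar a)k^2\ge(\alpha-C\varepsilon)\|k\|_{H^s}^2\qquad\forall k\in H^s\cap L^\infty,$$

$$f(\bar a+h_n)-f(\bar a)\le f'(\bar a)h_n+(C-\eta_n^{-1})[h_n]_s^2.$$

*The constant $C$ is independent of $\varepsilon$ and $n$. If $m=\infty$, then $g$ and $y_d$ are continuous and compactly supported.*

*Proof.* Choose disjoint balls $B_{\sqrt{\eta_n}}(x_n)$ in a compact subset of $\Omega$, with $\sum\eta_n\le\varepsilon$. Translate an $\eta_n$-cell of radius $d_n$ to $x_n$ and call it $(a_n,y_n,p_n,h_n)$. Put $\Omega_0=\Omega\setminus\bigcup B_{d_n}(x_n)$ and

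$$\bar a=1+\sum(a_n-1),\qquad g=-\sum\nabla\cdot(a_n\nabla y_n),\qquad y_d=\sum y_n+\sum\nabla\cdot(a_n\nabla p_n).$$

Statement (i) follows from (C1) and (4).

The two series of divergences converge absolutely in $L^m$. Applying the solution operator for $\bar a$, we see that $\sum y_n$ and $\sum p_n$ converge in $H_0^1\cap L^m$. Their sums are the state $\bar y$ and the adjoint state $\bar p$. For $m=\infty$ the series defining $g$ and $y_d$ converge uniformly, which gives the last assertion.

Since $\nabla\bar y\cdot\nabla\bar p=0$, the formula for $f'(\bar a)$ follows from (6).

Apply Lemma 3.2 once in $\Omega$, and once in $\mathbb R^N$ for each single cell. With (C2) and (C3), this gives

$$|\bar Q_{\bar a}(k)|\le C\sum\eta_n\|k\|_{H^s}^2\le C\varepsilon\|k\|_{H^s}^2.$$

The same argument for the coefficient $\bar a+h_n$, now with (C2) and (C4), gives

$$\bar Q_{\bar a+h_n}(h_n)\le(C\eta_n-\eta_n^{-1})[h_n]_s^2,\qquad\|S(\bar a+h_n)-\bar y\|^2\le C\eta_n[h_n]_s^2.$$

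Inserting these bounds into (6) and using (4) proves (ii). □

### 3.2. Unbounded data

In the first example the coefficient is constant.

**Theorem 3.4.** *Let $m\ge2$ and $0<s<N/m-1$. Use the standard norm and $a_0=0$. For every $\alpha>0$ and all bounds $0<a_{\min}<a_{\max}$, there are $g,y_d\in L^m(\Omega)$ for which $\bar a\equiv a_{\min}$ is a false minimizer.*

*Proof.* (i) *The three sites.* Off the diagonal, $\Gamma_1$ is given by convolution with

$$K(x)=c_N|x|^{-N-2}\big(|x|^2I-Nx\otimes x\big),\qquad c_N>0.$$

We have $K_{12}(e_2)=0$. On the other hand, $W(x):=K(x)e_2\cdot K(x-e_2)e_1$ is positive at $x=e_1$. Fix $h_3\in C_c^\infty(B_{1/4}(e_1))$ with $0\le h_3\le1$ and $\int h_3W>0$.

Fix also $0\le\chi\in C_c^\infty(B_1(0))$ with $\|\chi\|=1$. For small $t>0$ and large $\ell$, put $\chi_1(x)=t^{-3N/2}\chi(x/t^3)$, $\chi_2=\chi_1(\cdot-e_2)$, and

$$\begin{aligned}y&=\ell^{s-1}\chi_1\sin(\ell x_2),&h_1&=\ell^{-s}\chi_1(1+\cos\ell x_2),\\
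p&=\ell^{s-1}\chi_2\sin(\ell x_1),&h_2&=\ell^{-s}\chi_2(1+\cos\ell x_1).\end{aligned}$$

Let $a=1$ and $h=t(h_1+h_2+h_3)$. The constants below do not depend on $t$ or $\ell$, and $\ell$ is always taken large in terms of $t$. Then $0\le h\le t$. Plancherel's theorem gives $[h_1]_s+[h_2]_s\le C$, so $[h]_s\le Ct$.

(ii) *The quadratic term.* The form $Q_1$ has the kernel $\nabla p(x)\cdot K(x-x')\nabla y(x')$. This is a sum of four terms

$$\ell^{2s}e^{\pm i\ell x_1}e^{\pm i\ell x_2'}V_\ell^{\pm\pm}(x,x').$$

As $\ell\to\infty$, each $V_\ell^{\pm\pm}$ converges in $C_c^\infty$ to $V=\frac14\chi_2(x)K_{12}(x-x')\chi_1(x')$. Since $K_{12}(e_2)=0$, we have $\|V\|\le Ct^3$.

The factors $\ell(1+|\xi\pm\ell e_j|^2)^{-1/2}$ tend to $1$ and are bounded by $1+|\xi|$. By dominated convergence on the Fourier side, the norm of each of the four terms in the Hilbert tensor product $H^{-s}\otimes H^{-s}$ tends to $\|V\|$. Together with (4), this yields

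$$|Q_1(k)|\le Ct^3[k]_s^2\qquad\forall k\in H^s(\mathbb R^N).\tag{8}$$

(iii) *The cubic term.* We have $Q_{1+h}(h)=t^2\langle h_2\nabla p,\Gamma_{1+h}(h_1\nabla y)\rangle$. As $\ell\to\infty$,

$$h_1\nabla y\rightharpoonup\tfrac12\chi_1^2e_2,\qquad h_2\nabla p\rightharpoonup\tfrac12\chi_2^2e_1\qquad\text{in }L^2,$$

and $\Gamma_{1+h}\to\Gamma_{1+th_3}$ in operator norm by (5). For large $\ell$ we thus have, uniformly on $\operatorname{supp}h_3$,

$$\Gamma_1(h_1\nabla y)=\tfrac12K(x)e_2+O(t^3),\qquad\Gamma_1(h_2\nabla p)=\tfrac12K(x-e_2)e_1+O(t^3).$$

By (5) and its adjoint,

$$\Gamma_{1+th_3}=\Gamma_1-t\,\Gamma_1h_3\Gamma_1+t^2\,\Gamma_1h_3\Gamma_{1+th_3}h_3\Gamma_1.$$

The first operator contributes $Q_1(h_1+h_2)$, which is $O(t^3)$ by (8). Hence, for small $t$,

$$Q_{1+h}(h)\le t^2\Big(-\frac t4\int h_3W+Ct^2\Big)\le-ct\,[h]_s^2.\tag{9}$$

(iv) *Rescaling.* Let $\eta$ be given. Multiply $p$ by $t^{-2}$ and fix $t<\min\{\eta,a_{\max}-1\}$ so small that (8) and (9) give (C3) and (C4). Then fix $\ell$ and rescale by $\lambda$. Because $N/m-1-s>0$, conditions (C1) and (C2) hold for small $\lambda$. Rescaling multiplies $\int h\big/[h]_s^2$ by $\lambda^{2s}$, so we may also assume $\int h\le[h]_s^2$.

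Apply Lemma 3.3 to these cells with $\varepsilon$ small. Then $\bar a=1$, and for the standard norm $f'(\bar a)k=\alpha\int_\Omega k$. This gives (2), as well as

$$f(\bar a+h_n)-f(\bar a)\le(\alpha+C-\eta_n^{-1})[h_n]_s^2<0$$

for large $n$. □

### 3.3. Continuous data

Bounded data cannot generate the oscillations used above. We obtain large gradients from the coefficient instead.

**Theorem 3.5.** *Let $N\ge2$, $\alpha>0$ and $0<s\le1-15\sqrt\kappa$. For every $\varepsilon_0>0$ there are $g,y_d\in C_c(\Omega)$ and $\bar a\in A_{ad}$ such that $\bar a$ is a false minimizer in both of the following settings:*

*(a) the standard norm and $a_0=\bar a$, in which case $f'(\bar a)=0$;*

*(b) $a_0=0$ and a suitable Hilbert norm within a factor $1+\varepsilon_0$ of the standard one.*

We first describe the cell. Lemma 3.7 will bound its quadratic term from above, and Lemma 3.9 its cubic term from below.

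Write $x=(x_1,x_2,x'')$, where $x''$ is absent if $N=2$. Let $(\rho,\theta)$ be polar coordinates for $(x_1,x_2)$, and put $Z=\{\rho<2,\ |x''|<2\}$.

Let $A(\theta)$ be smooth, even and $\pi$-periodic, equal to $1$ on $[0,\pi/4]$ and nondecreasing on $[0,\pi/2]$, with $\max A<a_{\max}$. Let $\gamma^2$, $\gamma>0$, be the first eigenvalue of

$$-(A\phi')'=\gamma^2A\phi,\qquad\phi(0)=\phi(\pi)=0.$$

The eigenfunction $\phi$ is taken positive on $(0,\pi)$ and is symmetric about $\pi/2$. We extend it to an odd $2\pi$-periodic function.

Choose $A$ close to $a_{\max}$ in $L^1(\pi/4,3\pi/4)$. The Rayleigh quotient of $\min\{\theta,\pi/4,\pi-\theta\}$ then gives $\gamma<\frac4\pi\sqrt\kappa$. Since $44/\pi<15$,

$$11\gamma<1-s.\tag{10}$$

Fix a smooth even function $0\le\zeta\le1$ with $\zeta=1$ on $[0,2]$ and $\zeta=0$ on $[3,\infty)$. From now on $r>0$ is small, and all constants are independent of $r$. Define

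$$b(x)=(A(\theta)-1)\big(1-\zeta(6x_2/r)\big)\zeta(x_1)\zeta(x_2)\zeta(|x''|),$$

$$a(x)=1+b(x)+b(|x_1|-10,x_2,x'')+b(|x_2|-10,x_1,x'').$$

The coefficient $a$ contains five disjoint copies of $b$. It is smooth, and even in $x_1$ and in $x_2$. In $Z$ it is independent of $x''$ and equals $A(\theta)$ for $\rho\ge r$.

We have $|\nabla b|\le C/(\rho+r)$. Thus interior gradient estimates hold uniformly on balls of radius comparable to $\rho+r$. Moreover $[a-1]_s\le C$. Indeed, in a smooth dyadic decomposition of $b$, the piece at $\rho\sim2^{-j}$ has $L^2$-norm $O(2^{-j})$ and $H^1$-norm $O(1)$, hence $H^s$-norm $O(2^{-j(1-s)})$.

Below, a *solution* means a solution of $\nabla\cdot(a\nabla u)=0$. Let $Y(x_1,x_2)$ be the planar solution in $\{\rho<2\}$ with boundary values $\phi$. It is even in $x_1$, odd in $x_2$, and positive for $x_2>0$. With the isometry $Tx=(x_2-10,x_1,x'')$, put

$$y=\zeta(3\rho)\zeta(3|x''|)\,Y,\qquad p=y\circ T,$$

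$$h_1=\zeta\big(\tfrac{\rho}{2r}\big)\zeta(6|x''|),\qquad h_2=h_1\circ T,\qquad h_3=h_1(\cdot-10e_1).$$

The functions $y,h_1,h_2$ are even in $x_1$, while $p$ is odd in $x_1$. Also $[h_j]_s\le Cr^{1-s}$.

**Lemma 3.6.** *We have $Y\ge c\rho^\gamma\phi(\theta)$ for $2r\le\rho\le2$ and $x_2\ge0$. For $\rho\le1$,*

$$|Y|+(\rho+r)|\nabla Y|\le C(\rho+r)^{\gamma}.$$

*Furthermore,*

$$\|\nabla\cdot(a\nabla y)\|_{L^\infty}+\|\nabla\cdot(a\nabla p)\|_{L^\infty}\le C,\qquad\|k\nabla y\|+\|k\nabla p\|\le Cr^{\gamma+s-1}[k]_s.\tag{11}$$

*Proof.* The lower bound follows by comparison with the solution $2^{-\gamma}(\rho^\gamma-r^{2\gamma}\rho^{-\gamma})\phi$ on the upper half of the annulus $r<\rho<2$.

Let $E(t)=\int_{\rho<t}a|\nabla Y|^2\,dx_1dx_2$. Dirichlet's principle gives $E(2)\le C$. Since $Y$ is odd in $x_2$, we have $\gamma^2\int AY^2d\theta\le\int A(\partial_\theta Y)^2d\theta$ on each circle. Therefore

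$$E(t)=\int_{\rho=t}AY\partial_\rho Y\le\frac t{2\gamma}E'(t),\qquad r<t<2,$$

and so $E(t)\le Ct^{2\gamma}$ in this range. The interior gradient estimate and $Y(0)=0$ give the pointwise upper bounds.

With $\psi=\zeta(3\rho)\zeta(3|x''|)$ we have $\nabla\cdot(a\nabla y)=2a\nabla\psi\cdot\nabla Y+Y\nabla\cdot(a\nabla\psi)$. This is uniformly bounded for $\rho\ge1/2$. For $\rho<1/2$ it equals $aY\Delta_{x''}\psi$, which is bounded too.

Finally, $|\nabla y|\le C(\rho+r)^{\gamma-1}\le Cr^{\gamma+s-1}\rho^{-s}$. The planar fractional Hardy inequality, valid for $s<1$ and applied for each $x''$, gives

$$\|\rho^{-s}k\|\le C[k]_s.\tag{12}$$

This proves (11) for $y$. Composition with $T$ gives it for $p$. □

Estimate (11) alone would bound $Q_a$ with the square of the large factor $r^{\gamma+s-1}$. Symmetry removes one of the two factors.

**Lemma 3.7.** *For all $k\in H^s(\mathbb R^N)$ we have $|Q_a(k)|\le Cr^{\gamma+s-1}[k]_s^2$.*

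*Proof.* (i) *Solutions that are not amplified.* Let $w$ be a solution in $Z$ with $w(0,x_2,x'')=w(0,-x_2,x'')$. This condition holds if $w$ is odd in $x_1$ or even in $x_2$. We claim that

$$|\langle k\nabla y,\nabla w\rangle|\le C[k]_s\|\nabla w\|_{L^2(Z)}.\tag{13}$$

Assume that $w$ has mean zero and $\|\nabla w\|_{L^2(Z)}=1$. Its $x''$-derivatives are again solutions. By Caccioppoli's inequality and local boundedness, $w$, $\nabla_{x''}w$ and $\Delta_{x''}w$ are bounded by $C$ on $\{\rho\le3/2,\ |x''|\le1\}$.

Fix $|x''|\le1$ and let $\nabla'$ be the planar gradient. Then $\nabla'\cdot(a\nabla'w)=-a\Delta_{x''}w$ is bounded. By Caccioppoli's inequality, the planar energy $E(t)=\int_{\rho<t}a|\nabla'w|^2$ satisfies $E(1)\le C$.

On the circle $\rho=t$, let $w_t$ be the common value of $w$ at $\theta=\pm\pi/2$. Within each quarter circle, the superlevel sets of $A$ are arcs of angle at most $\pi/2$ ending at $\pm\pi/2$. Apply Wirtinger's inequality on these arcs and integrate over the levels. This gives

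$$\int A(w-w_t)^2d\theta\le\int A(\partial_\theta w)^2d\theta.$$

Testing the planar equation with $w-w_t$, we obtain

$$E(t)\le\int_{\rho=t}A(w-w_t)\partial_\rho w+Ct^2\le\frac t2E'(t)+Ct^2,\qquad r<t<1.$$

Thus $(t^{-2}E)'\ge-C/t$, and $E(t)\le Ct^2\log(2/t)$ on $[r,1]$. Summation over dyadic annuli shows that $(\rho+r)^{s-1}\nabla w$ is bounded in $L^2(\operatorname{supp}y)$. As $|\nabla y|\le C/(\rho+r)$, estimate (13) follows from (12).

(ii) *Splitting by parity.* Let $k_e,k_o$ be the even and odd parts of $k$ in $x_1$. The operator $\Gamma_a$ commutes with the reflection of vector fields in $\{x_1=0\}$. Hence

$$Q_a(k)=\langle k_o\nabla y,\nabla w_1\rangle+\langle k_o\nabla p,\nabla w_2\rangle,\qquad\nabla w_1=\Gamma_a(k_e\nabla p),\quad\nabla w_2=\Gamma_a(k_e\nabla y),$$

where $w_1$ is odd and $w_2$ is even in $x_1$. Both $w_1$ and $w_2\circ T^{-1}$ are solutions in $Z$, and the latter is even in $x_2$. So (13) applies to both terms. By (11), $\|\nabla w_j\|\le Cr^{\gamma+s-1}[k]_s$, and the lemma follows. □

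For the cubic term we use the boundary Harnack principle [4, 6] in the following form. Let $u,v$ be positive solutions in $Z^+=Z\cap\{x_2>0\}$ that vanish continuously on $\{x_2=0\}$, with $u(e_2)=v(e_2)$. Then on $\{\rho\le1,\ |x''|\le1,\ x_2>0\}$ the quotient $u/v$ lies between two positive constants and is bounded in $C^{0,\beta}$. These bounds and $\beta>0$ depend only on $N$ and $\kappa$.

**Lemma 3.8.** *For sufficiently small $r$, any two solutions $u,v$ in $Z$ that are odd in $x_2$ and nonnegative in $Z^+$ satisfy*

$$\int h_1\nabla u\cdot\nabla v\ge cr^{2\gamma}u(e_2)v(e_2).$$

*Proof.* By the strong maximum principle we may assume $u(e_2)=v(e_2)=1$. Note that $c\le Y(e_2)\le C$.

For $|x''|\le1/2$, let $c_u\in[c,C]$ be the limit of $u/Y$ at $(0,0,x'')$. The boundary Harnack principle and Lemma 3.6 give $|u-c_uY|\le Cr^{\beta+\gamma}$ on the ball of radius $8r$ about this point. The gradient estimate then gives $|\nabla u-c_u\nabla Y|\le Cr^{\beta+\gamma-1}$ on the concentric ball of radius $6r$. The same holds for $v$. Consequently,

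$$\nabla u\cdot\nabla v\ge c|\nabla Y|^2-Cr^{\beta+2\gamma-2}\quad\text{on }\operatorname{supp}h_1.$$

For $2r\le\rho\le4r$, the function $Y$ vanishes at $\theta=0$ and is at least $cr^\gamma$ at $\theta=\pi/2$. Hence $\int h_1|\nabla Y|^2\ge cr^{2\gamma}$. The error term integrates to $O(r^{\beta+2\gamma})$. □

**Lemma 3.9.** *Let $\nabla u_1=\Gamma_a(h_1\nabla y)$ and $\nabla u_2=\Gamma_a(h_2\nabla p)$. For sufficiently small $r$,*

$$\int(h_1+h_2+h_3)\nabla u_1\cdot\nabla u_2\ge cr^{6\gamma}.$$

*Proof.* Choose the additive constants so that $u_1$ is odd in $x_2$ and $u_2$ is odd in $x_1$. Since $u_1$ is even in $x_1$, the product $\nabla u_1\cdot\nabla u_2$ is odd in $x_1$. The terms with $h_1$ and $h_2$ therefore vanish. In the term with $h_3$, we may replace $u_2$ by its odd part $\tilde u_2$ with respect to $x_2$.

Both $u_1$ and $\tilde u_2$ are solutions in $Z+10e_1$. By Lemma 3.8, translated to this cylinder, it suffices to show that they are nonnegative in $Z^++10e_1$ and at least $cr^{2\gamma}$ at $P=10e_1+e_2$.

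Let $0\le\varphi\in C_c^\infty(Z^++10e_1)$, and put $D_1=\{x_2>0\}$ and $D_2=\{x_1>0,\ x_2>0\}$. Let $v_j\ge0$ be the finite-energy solution of $-\nabla\cdot(a\nabla v_j)=\varphi$ in $D_j$ with zero boundary values. Extend $v_j$ to $\mathbb R^N$ by odd reflections.

Recall that $y=Y$ on $\operatorname{supp}h_1$. Duality and Lemma 3.8, applied to the pairs $(Y,v_1)$ and $(Y,v_2\circ T^{-1})$, give

$$\begin{aligned}2\int\varphi u_1&=\int h_1\nabla y\cdot\nabla v_1\ge cr^{2\gamma}v_1(e_2),\\
4\int\varphi\tilde u_2&=\int h_2\nabla p\cdot\nabla v_2\ge cr^{2\gamma}v_2(e_1+10e_2).\end{aligned}\tag{14}$$

As $\varphi$ is arbitrary, this proves nonnegativity.

Now fix one $\varphi\ne0$ supported in $B_{1/4}(P)$, independently of $r$. Testing the equation of $v_j$ with $v_j$ and with $\varphi$ gives

$$\int\varphi v_j=\int_{D_j}a|\nabla v_j|^2\ge\frac{\|\varphi\|^4}{a_{\max}\|\nabla\varphi\|^2}\ge c.$$

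Apply the weak Harnack inequality for supersolutions [9, Theorem 8.18] along fixed chains of balls in $D_j$. It yields $v_1(e_2)\ge c$ and $v_2(e_1+10e_2)\ge c$. By (14) and Harnack's inequality, $u_1(P)\ge cr^{2\gamma}$ and $\tilde u_2(P)\ge cr^{2\gamma}$. □

*Proof of Theorem 3.5.* (i) *Choice of the perturbation.* By (10) there is $\nu>0$ with $11\gamma+7\nu<1-s$. Put $\tilde h=h_1+h_2+h_3$ and

$$\Phi(t)=\langle h_2\nabla p,\Gamma_{a+t\tilde h}(h_1\nabla y)\rangle,\qquad t\ge0.$$

By (5) and Lemma 3.9, $\Phi'(0)\le-cr^{6\gamma}$. By (5) and Lemma 3.6, $|\Phi^{(n)}(t)|\le Cn!$ for all $n$. Taylor's formula and the equivalence of norms on polynomials of degree less than $n$ give

$$\tau|\Phi'(0)|\le C_n\Big(\max_{[0,\tau]}|\Phi|+\tau^n\Big).$$

Take $\tau=r^\nu$ and fix $n$ with $(n-1)\nu>6\gamma$. For small $r$ we find $t\in(0,r^\nu]$ with $|\Phi(t)|\ge cr^{6\gamma+\nu}$.

Set $h=t\tilde h$. Then $0\le h\le r^\nu$ and $a+h\le a_{\max}$. Since $[h]_s\le Ctr^{1-s}$,

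$$|Q_{a+h}(h)|=t^2|\Phi(t)|\ge cr^{6\gamma+\nu-2(1-s)}[h]_s^2.\tag{15}$$

Replacing $p$ by $-p$ if necessary, we make $Q_{a+h}(h)$ negative. This does not affect (11) or Lemma 3.7.

(ii) *Rescaling.* Multiply both $y$ and $p$ by $r^{1-s-3\gamma-\nu}$. Then rescale by $\lambda=r^{4\gamma+3\nu}$ and take $d=20\lambda$. From (11), Lemma 3.7, (15) and $\lambda^{-1-s}\le\lambda^{-2}$, the new quadruple satisfies

$$\begin{aligned}
\|\nabla\cdot(a\nabla y)\|_{L^\infty}+\|\nabla\cdot(a\nabla p)\|_{L^\infty}&\le Cr^{1-s-11\gamma-7\nu},\\
[h]_s+[a-1]_s&\le C\lambda^{N/2-s},\\
d\,(\|k\nabla y\|^2+\|k\nabla p\|^2)&\le Cr^{\nu}[k]_s^2,\\
|Q_a(k)|&\le Cr^{1-s-5\gamma-2\nu}[k]_s^2,\\
Q_{a+h}(h)&\le-cr^{-\nu}[h]_s^2.
\end{aligned}$$

The exponents in the first four lines are positive. Letting $r\to0$, we obtain $\eta$-cells with $m=\infty$ for every $\eta$.

(iii) *Stationarity.* Apply Lemma 3.3 with $\varepsilon$ small. For $a_0=\bar a$ it gives $f'(\bar a)=0$, and (a) follows.

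For (b), let $\|\cdot\|_{H^s}$ denote the standard norm and let $M(k)$ be the mean of $k$ over $\Omega_0$. Define a Hilbert norm by

$$\|k\|_\circ^2=\|k-M(k)\bar a\|_{H^s}^2+|\Omega_0|\,M(k)^2.$$

If $\Omega_0$ and $\bar a$ are replaced by $\Omega$ and $1$, the right-hand side equals $\|k\|_{H^s}^2$. By Lemma 3.3(i), the ratio $\|k\|_\circ/\|k\|_{H^s}$ therefore tends to $1$ as $\varepsilon\to0$, uniformly in $k\neq0$.

Since $M(\bar a)=1$, problem (1) with the norm $\|\cdot\|_\circ$ and $a_0=0$ has

$$f'(\bar a)k=\alpha(\bar a,k)_\circ=\alpha\int_{\Omega_0}k.$$

As $\bar a=a_{\min}$ on $\Omega_0$, condition (2) holds. Moreover $f'(\bar a)h_n=0$. Lemma 3.3(ii) now proves (b). □

**Corollary 3.10.** *Fix $\Omega$, $\alpha>0$ and $2\le m\le\infty$.*

*(i) With $a_0=0$, second-order sufficiency holds for all $L^m$-data, all bounds and all equivalent Hilbert norms if and only if $s\ge\max\{1,N/m-1\}$. The threshold is the same if the standard norm is fixed and all $a_0\in H^s(\Omega)$ are allowed.*

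*(ii) Let $m\le N/2$. Fix the bounds, the standard norm and $a_0=0$. Then second-order sufficiency holds for all $L^m$-data if and only if $s\ge N/m-1$.*

*Proof.* In both cases the stated condition implies $s\ge1>1-\gamma_*$, so Theorem 2.2 applies. If $s<N/m-1$, use Theorem 3.4. If $s<1$ in (i), use Theorem 3.5 with $\kappa$ small. □

**Remark 3.11.** Let $N\ge3$ and $\bar q\ge2N/(N-2)$, and put $m=N\bar q/(N+\bar q)$. Then $m\ge2$, $L^m\subset W^{-1,\bar q}$ and $N/m-1=N/\bar q$. By Theorem 3.4, the condition $s\ge N/\bar q$ of [2] cannot be lowered in the class $L^2\cap W^{-1,\bar q}$ of data to which the proof in [2] applies.

In particular, for $N=3$ and $L^2$-data, the exact threshold is $s=1/2$ whenever $\bar q\ge6$. For such data and arbitrary bounds, second-order sufficiency fails throughout $0<s<1/2$, the range in which $H^s$ contains coefficients with jumps across interfaces.

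## 4. Conclusion

A coercive second derivative need not imply local optimality in problem (1). For $L^m$-data, the best size condition valid for all bounds and all equivalent Hilbert norms is $s\ge\max\{1,N/m-1\}$.

For bounded data, the limiting requirement $s\ge N/2$ in [2] can thus be lowered to $s\ge1$, and in this generality no further. In the plane, the dependence on the bounds is also determined up to a constant factor: sufficiency holds for $s>1-\frac12\sqrt\kappa$, and it fails for $0<s\le1-15\sqrt\kappa$ with a suitable norm or reference coefficient.

Whether it can fail for bounded data with exactly the standard norm and $a_0=0$ is left open.
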